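# EVERY CLOSED SET IS DEFINED BY A D.C. INEQUALITY EXACTLY WHEN THE BANACH SPACE HAS AN EQUIVALENT LOCALLY UNIFORMLY ROTUND NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every closed subset of a Banach space is defined by one inequality between continuous convex functions if and only if the space has an equivalent locally uniformly rotund norm. The same holds for vector D.C. constraints whose ordering cone has a bounded base. In every other Banach space we construct a closed set which, near each of its points, is not even a countable union of such sets. Finitely many additional variables do not help to describe it.

2020 *Mathematics Subject Classification:* Primary 90C26, 46B03; Secondary 90C29, 90C48.

*Key words:* D.C. constraint, D.C. set, Locally uniformly rotund norm, Oriented distance, Reverse convex constraint.

## 1. Introduction

Much of the interest of D.C. programming comes from its generality. Asplund [1] observed that the squared distance to a closed subset of a Hilbert space is a difference of continuous convex functions. Thach [16] and Tuy [18] showed that, with one more variable, any closed constraint in $\mathbb R^n$ becomes a convex constraint together with a reverse convex one. Thach and Konno [17] used a locally uniformly rotund (LUR) norm to prove that every closed subset of a reflexive space is D.C. representable. Cepedello Boiso [2] used such norms to approximate lower semicontinuous functions by D.C. functions. In the other direction, sets defined by D.C. inequalities are Borel for the weak topology, so a theorem of Talagrand [15] shows that some closed subsets of $\ell_\infty$ cannot be defined in this way. By Edgar [5], that obstruction is absent from all spaces with a Kadec norm.

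Gadhi and Metrane [6] studied, in an arbitrary Banach space $X$, the problem

$$
(P)\qquad
\begin{cases}
Y^+-\text{Minimize } f(x)-g(x)\\
\text{subject to: } h(x)-k(x)\notin-\operatorname{int}(Z^+),
\end{cases}
$$

where $f,g$ are $Y^+$-convex and $h,k$ are $Z^+$-convex and continuous. We ask for which spaces $X$ this model covers every closed feasible set. To our knowledge, this had not been determined even for $Z=\mathbb R$.

We show that, when $Z^+$ has a bounded base, these are exactly the spaces with an equivalent LUR norm (Theorem 4.2). So the renorming used in [17] and [2], which appears there as a tool, is necessary. The same condition characterizes the spaces in which the reduction to one convex and one reverse convex constraint always works. It also characterizes those in which every real lower semicontinuous function that is bounded below is a pointwise limit of D.C. functions.

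The new part is the necessity. In each Banach space we build a closed set $F_X$ whose complement contains, near every point of $F_X$, small copies of all the layers of a $\sigma$-discrete base. If $F_X$ is a countable union of D.C. sets near a single one of its points, then $X$ has an equivalent LUR norm (Theorem 3.3). The proof ends with the slice criterion of Moltó, Orihuela and Troyanski [9] and Raja [13]. Stone's discreteness theorem has been used in renorming theory before, notably by Orihuela and Troyanski [11]. The sufficiency follows the ideas of [17] and [2], and we include its short proof.

Section 2 describes D.C. sets in an arbitrary Banach space. Section 3 treats the necessary condition for representability. Section 4 treats the sufficient condition and states the resulting characterization.

## 2. Preliminaries

All spaces are real Banach spaces, and $X\ne\{0\}$. We write $B(a,r)$ for the open ball and $d_A$ for the distance to a set $A$. The space $Z\neq\{0\}$ is ordered by a closed convex pointed cone $Z^+$ with nonempty interior. A mapping $h:X\to Z$ is $Z^+$-convex if

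$$\alpha h(x)+(1-\alpha)h(y)-h(\alpha x+(1-\alpha)y)\in Z^+\qquad(x,y\in X,\ 0\le\alpha\le1).$$

The cone has a *bounded base* if some $e^*\in Z^*$ satisfies

$$\langle e^*,z\rangle\ge\|z\|\qquad\text{for all } z\in Z^+. \tag{2.1}$$

This holds whenever $Z$ is finite dimensional, and for the second order cone over any Banach space.

**Definition 2.1.** A *D.C. function* is a difference of two continuous convex functions from $X$ to $\mathbb R$. A set $F\subset X$ is *D.C.* if $F=\{x:u(x)\ge0\}$ for a D.C. function $u$. It is *$\sigma$-D.C.* if it is a countable union of D.C. sets.

**Definition 2.2.** Put

$$\rho(x,y)=2\|x\|^2+2\|y\|^2-\|x+y\|^2\ \ge 0 .$$

The norm is *LUR* if $\rho(x,y_n)\to0$ implies $y_n\to x$, for every $x\in X$ and every sequence $(y_n)$.

**Theorem 2.1** [9, 13]. *The space $X$ has an equivalent LUR norm if and only if, for every $\varepsilon>0$, it is a countable union of sets $A$ with the following property: each $x\in A$ lies in an open half-space $E$ with $\operatorname{diam}(A\cap E)<\varepsilon$.*

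For an open convex set $S$ with $\emptyset\ne S\ne X$, the oriented distance

$$\Delta_S=d_S-d_{X\setminus S}$$

of Hiriart-Urruty [8] is convex and $1$-Lipschitz, and it is negative exactly on $S$. It is sublinear when $S$ is a cone.

**Proposition 2.2.** *Suppose that $Z^+$ has a bounded base. For $F\subset X$, the following assertions are equivalent.*

i) *$F=\{x:h(x)-k(x)\notin-\operatorname{int}(Z^+)\}$ for some continuous $Z^+$-convex $h,k:X\to Z$.*

ii) *$F$ is D.C.*

iii) *$F=\{k\le h\}$, where $h:X\to\mathbb R$ is continuous and convex, and $k:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and convex.*

iv) *$X\setminus F=\bigcup_n(S_n\setminus C_n)$ for a sequence of open convex sets $S_n$ and closed convex sets $C_n$, possibly empty.*

v) *$F=\{p=q\}$ for some Lipschitz convex functions $p\ge q$.*

*The implication* ii) $\Rightarrow$ i) *does not need the bounded base.*

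Assertion iii) is the notion of representability used in [17].

*Proof.* i) $\Rightarrow$ ii). We use $e^*\circ k$ as a control function, in the sense of Veselý and Zajíček [19]. Let $\Delta=\Delta_{-\operatorname{int}(Z^+)}$. This function is the maximum of the functionals $z^*\in\partial\Delta(0)$. Each of them has norm at most $1$ and is nonnegative on $Z^+$. By (2.1), $e^*-z^*$ is also nonnegative on $Z^+$. Hence

$$\Delta\circ(h-k)+e^*\circ k=\max_{z^*\in\partial\Delta(0)}\big[z^*\circ h+(e^*-z^*)\circ k\big]$$

is convex and continuous. Thus $\Delta\circ(h-k)$ is D.C., and it is nonnegative exactly on $F$.

ii) $\Rightarrow$ i). Multiply the two convex functions by a fixed $e\in\operatorname{int}(Z^+)$, and note that $te\in-\operatorname{int}(Z^+)$ if and only if $t<0$.

ii) $\Rightarrow$ iii) is clear. For iii) $\Rightarrow$ iv), write

$$X\setminus F=\bigcup_{r\in\mathbb Q}\big(\{h<r\}\setminus\{k\le r\}\big).$$

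iv) $\Rightarrow$ v). Discard the indices with $S_n=\emptyset$. Put $a_n=d_{S_n}$ and $b_n=\Delta_{S_n}$, or $a_n=1$ and $b_n=0$ if $S_n=X$. Put $c_n=d_{C_n}$, or $c_n=1$ if $C_n=\emptyset$. The functions

$$p_n=a_n+c_n,\qquad q_n=\max(b_n+c_n,\,a_n)$$

are convex and $2$-Lipschitz. Their difference $p_n-q_n=\min(a_n-b_n,c_n)$ is nonnegative, and it is positive exactly on $S_n\setminus C_n$. Choose $\lambda_n>0$ with $\sum\lambda_n(1+|p_n(0)|+|q_n(0)|)<\infty$, and take $p=\sum\lambda_np_n$ and $q=\sum\lambda_nq_n$.

v) $\Rightarrow$ ii) follows from $F=\{q-p\ge0\}$. $\square$

**Corollary 2.3.** *Closed convex sets and complements of open convex sets are D.C. Countable intersections, finite unions and continuous affine preimages of D.C. sets are D.C.*

*Proof.* For finite unions, use

$$\max(h_1-k_1,h_2-k_2)=\max(h_1+k_2,h_2+k_1)-(k_1+k_2).$$

The other statements follow from assertion iv). $\square$

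The next lemma deals with additional variables.

**Lemma 2.4.** *If $G\subset X\times\mathbb R^m$ is D.C., then its projection on $X$ is $\sigma$-D.C.*

*Proof.* It is enough to show that, for each compact $K\subset\mathbb R^m$, the set

$$F=\{x:(x,w)\in G\text{ for some }w\in K\}$$

is D.C. Write the complement of $G$ as $\bigcup_n(S_n\setminus C_n)$, as in Proposition 2.2 iv). For a closed cube $Q\subset\mathbb R^m$ with rational vertices, put

$$U(n,Q)=\{x:\{x\}\times Q\subset S_n\}\setminus\{x:(\{x\}\times Q)\cap C_n\ne\emptyset\}.$$

Since $Q$ is compact and convex, the first set on the right is open and convex, and the second is closed and convex. So $X\setminus U(n,Q)$ is D.C.

The sets $S_n\setminus C_n$ are open and $K$ is compact. Therefore $x\notin F$ if and only if there are finitely many pairs $(n_i,Q_i)$ with $K\subset\bigcup_iQ_i$ and $x\in\bigcap_iU(n_i,Q_i)$. There are only countably many such finite families. Hence $F$ is a countable intersection of finite unions of D.C. sets, and Corollary 2.3 applies. $\square$

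## 3. Necessary condition for representability

We construct the test set in two steps. Recall that a family of sets is *discrete* if every point has a neighborhood meeting at most one member.

**Lemma 3.1.** *There are open sets $V_n\subset B(0,1/2)$ and numbers $\varepsilon_n>0$, $n\in\mathbb N$, such that*

i) *$V_n=\operatorname{int}\overline{V_n}$;*

ii) *every connected subset of $V_n$ has diameter at most $\varepsilon_n$;*

iii) *for every $\varepsilon>0$, the sets $V_n$ with $\varepsilon_n<\varepsilon$ cover $B(0,1/2)$.*

*Proof.* By Stone's theorem [14], every open cover of a metric space has an open refinement that is a countable union of discrete families. For each $l\in\mathbb N$, apply this to the cover of $X$ by open balls of diameter $1/l$.

Take one of the resulting discrete families, intersect its members with $B(0,1/2)$, and let $V$ be the interior of the closure of their union. The closures of the members again form a discrete family, and their union contains $V$. A connected subset of $V$ therefore lies in one of these closures, so its diameter is at most $1/l$.

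Enumerate all the sets $V$ obtained in this way as $(V_n)$, and let $\varepsilon_n$ be the corresponding number $1/l$. $\square$

**Lemma 3.2.** *There is a nonempty closed set $F_X\subset X$ with the following properties.*

i) *$X\setminus F_X$ is the union of a pairwise disjoint family of sets $a+rV_n$, with $a\in X$ and $r>0$. We call such a member of the family a hole of type $n$.*

ii) *Every open ball that meets $F_X$ contains a hole of each type.*

*Proof.* Fix a sequence $(n(j))_{j\ge1}$ that takes every value in $\mathbb N$ infinitely often, and put $O_0=X$.

Suppose that the open set $O_{j-1}$ has been defined. Choose a maximal family $\mathcal B_j$ of pairwise disjoint open balls of radius at most $1/j$ contained in $O_{j-1}$. By maximality, the union of these balls is dense in $O_{j-1}$. For $B=B(a,r)\in\mathcal B_j$, put $H_B=a+rV_{n(j)}$, and define

$$O_j=\bigcup_{B\in\mathcal B_j}\big(B\setminus\overline{H_B}\big).$$

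The set $O_j$ is open, lies in $O_{j-1}$, and misses the holes of stage $j$. So the holes of all stages are pairwise disjoint.

Let $F_X$ be the complement of their union. It is closed and satisfies i). It is nonempty, because the connected unbounded space $X$ is not a disjoint union of bounded open sets.

We claim that

$$F_X\subset\overline{O_j}\qquad\text{for all }j. \tag{3.1}$$

This is clear for $j=0$. Assume it for $j-1$, and take $y\in F_X$ and $\delta>0$. Some ball $B=B(a,r)\in\mathcal B_j$ contains a point $z$ with $\|z-y\|<\delta$.

- If $y\in B$, then $y\notin H_B=\operatorname{int}\overline{H_B}$. So every neighborhood of $y$ meets $B\setminus\overline{H_B}\subset O_j$.
- If $y\notin B$, then the segment $[z,y]$ contains a point $w$ with $r/2<\|w-a\|<r$. This point lies in $B\setminus\overline{H_B}\subset O_j$, and $\|w-y\|<\delta$.

In both cases $d_{O_j}(y)<\delta$, which proves (3.1).

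By (3.1), for each $y\in F_X$ and $j\geq 1$, some ball of $\mathcal B_j$ meets $B(y,1/j)$. That ball and its hole lie in $B(y,3/j)$. Taking $j$ large with $n(j)=n$ gives ii). $\square$

**Theorem 3.3.** *Suppose that there are an open set $\Omega$ meeting $F_X$ and a $\sigma$-D.C. set $F$ such that*

$$F_X\cap\Omega=F\cap\Omega.$$

*Then $X$ has an equivalent LUR norm.*

*Proof.* Write $F=\bigcup_iF_i$, where each $F_i$ is D.C. and hence closed. The nonempty set $F_X\cap\Omega$ is open in the complete metric space $F_X$. By Baire's theorem, there are an index $i$ and an open ball $B_0\subset\Omega$ meeting $F_X$ such that $F_X\cap B_0\subset F_i$. Since $F_i\cap\Omega\subset F_X$, we obtain

$$F_X\cap B_0=F_i\cap B_0. \tag{3.2}$$

Apply Proposition 2.2 iv) to $F_i$, and intersect the open convex sets with $B_0$. By (3.2), this gives

$$B_0\setminus F_X=\bigcup_l(S_l\setminus C_l), \tag{3.3}$$

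with $S_l$ open and convex, and $C_l$ closed and convex.

Fix $n$. By Lemma 3.2 ii), there is a hole $H=a+rV_n$ contained in $B_0$. By (3.3), it is the union of the sets

$$D_l=H\cap(S_l\setminus C_l).$$

Let $x\in D_l$. By the separation theorem, there is an open half-space $E$ that contains $x$ and misses $C_l$. The set $S_l\cap E$ is convex, contains $x$, and misses $F_X$ by (3.3). Since the holes are open and pairwise disjoint, this connected set lies in $H$. Lemma 3.1 ii) now gives

$$\operatorname{diam}(D_l\cap E)\le\operatorname{diam}(S_l\cap E)\le r\varepsilon_n .$$

Put $A_{n,l}=r^{-1}(D_l-a)$. Then $V_n=\bigcup_lA_{n,l}$, and each point of $A_{n,l}$ lies in an open half-space that cuts from $A_{n,l}$ a set of diameter at most $\varepsilon_n$.

Finally, let $\varepsilon>0$. By Lemma 3.1 iii), the countably many sets

$$mA_{n,l}\qquad(m,n,l\in\mathbb N,\ m\varepsilon_n<\varepsilon)$$

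cover $\bigcup_mB(0,m/2)=X$. Each has the property required in Theorem 2.1, and the conclusion follows. $\square$

**Corollary 3.4.** *Suppose that $X$ has no equivalent LUR norm. Consider any finite or countable system*

$$h_i(x,w)-k_i(x,w)\notin-\operatorname{int}(Z_i^+),\qquad i\in I,$$

*where the cones $Z_i^+$ have bounded bases and $h_i,k_i:X\times\mathbb R^m\to Z_i$ are continuous and $Z_i^+$-convex. Then the set of those $x$ for which the system has a solution $w$ differs from $F_X$ in every neighborhood of every point of $F_X$.*

*Proof.* That set is $\sigma$-D.C., by Proposition 2.2, Corollary 2.3 and Lemma 2.4. $\square$

Because Theorem 3.3 is local, it also applies to some cones without a bounded base. A compact Hausdorff space is *scattered* if each of its nonempty subsets has a relatively isolated point. Countable compact spaces are examples.

**Corollary 3.5.** *Let $Z=C(K)$ with the pointwise order, where $K$ is compact and scattered. If $F_X=\{x:h(x)-k(x)\notin-\operatorname{int}(Z^+)\}$ for some continuous $Z^+$-convex $h,k:X\to Z$, then $X$ has an equivalent LUR norm.*

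*Proof.* For a nonempty closed set $L\subset K$, put

$$u_L(x)=\max_{t\in L}\,(h(x)-k(x))(t).$$

These functions are continuous, each $u_{\{t\}}$ is D.C., and $F_X=\{u_K\ge0\}$. By compactness and Zorn's lemma, there is a minimal nonempty closed set $L$ such that $u_L\ge0$ on $F_X$. Let $t$ be an isolated point of $L$.

If $L=\{t\}$, then $F_X=\{u_{\{t\}}\ge0\}$. Otherwise, minimality gives $y\in F_X$ with $u_{L\setminus\{t\}}(y)<0$. This inequality persists on a neighborhood of $y$, and there $F_X$ coincides with $\{u_{\{t\}}\ge0\}$. In both cases Theorem 3.3 applies. $\square$

In $\ell_\infty$ there is a much simpler closed set that is not D.C. The argument is a version of the classical nested face argument for norms on $\ell_\infty$; see [12] and [4].

**Example 3.1.** The set

$$F=\{x\in\ell_\infty:\inf\nolimits_n|x_n|=0\}$$

is the feasible set of $(P)$ for $Z=\ell_\infty$, $h=0$ and $k(x)=(|x_n|)_n$. We show that it is not D.C.

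For a sign vector $s\in\{-1,1\}^{\mathbb N}$ and an infinite set $N\subset\mathbb N$, consider the face

$$P(s,N)=\{x:\|x\|\le1,\ x_n=s_n\text{ for }n\notin N\}.$$

It meets $F$, and it is the closed convex hull of its sign vectors.

Let $\varphi$ be convex and Lipschitz, and let $\varepsilon>0$. Choose a sign vector $s'\in P(s,N)$ at which $\varphi$ is within $\varepsilon/2$ of its supremum on this face, and take $x^*\in\partial\varphi(s')$. Split $N$ into infinitely many infinite sets. Since $x^*$ is bounded, one of them, $N'$, satisfies $|\langle x^*,w\rangle|\le\varepsilon\|w\|/4$ for all $w$ supported in $N'$. By the subgradient inequality, the oscillation of $\varphi$ on the smaller face $P(s',N')$ is at most $\varepsilon$.

Now suppose that $F=\{p=q\}$, as in Proposition 2.2 v). Repeating the step above, we find decreasing faces $P(s^j,N_j)$ with $\min N_j\to\infty$, on which the oscillations of $p$ and $q$ tend to $0$. The vectors $s^j$ converge coordinatewise to a sign vector $s$ that lies in all these faces. Since each face meets $F$, we get $p(s)=q(s)$. But $s\notin F$, a contradiction.

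## 4. Sufficient condition for representability

In the next proposition, the formulas built on $\rho$ come from [2], and assertion ii) is the type of representation obtained for reflexive spaces in [17].

**Proposition 4.1.** *Suppose that the norm of $X$ is LUR, and let $F\subset X$ be closed.*

i) *$F$ is D.C.*

ii) *$F$ is the projection on $X$ of $C\setminus S\subset X\times\mathbb R$, where*

$$C=\overline{\operatorname{co}}\,\{(y,\|y\|^2):y\in F\},\qquad S=\{(x,t):t>\|x\|^2\}.$$

iii) *Every lower semicontinuous $\varphi:X\to\mathbb R$ that is bounded below is the pointwise limit of an increasing sequence of D.C. functions.*

*Proof.* We may assume that $F\neq\emptyset$. Put $\rho_F(x)=\inf_{y\in F}\rho(x,y)$. Since the norm is LUR and $F$ is closed, $\rho_F$ vanishes exactly on $F$.

i) We have $\rho_F(x)=2\|x\|^2-h(x)$, where

$$h(x)=\sup_{y\in F}\big(\|x+y\|^2-2\|y\|^2\big).$$

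The function $h$ is convex and satisfies $h\le2\|\cdot\|^2$, so it is continuous. Hence $F=\{-\rho_F\ge0\}$ is D.C.

ii) Clearly $(y,\|y\|^2)\in C\setminus S$ for $y\in F$. Conversely, let $(x,t)\in C\setminus S$. Since $C$ lies in the epigraph of $\|\cdot\|^2$, we have $t=\|x\|^2$. Take a subgradient $x^*$ of $\|\cdot\|^2$ at $x$. For $y\in F$, the subgradient inequality at the point $(x+y)/2$ gives

$$\|y\|^2-\|x\|^2-\langle x^*,y-x\rangle\ \ge\ \tfrac12\rho(x,y)\ \ge\ \tfrac12\rho_F(x).$$

Therefore $s-\|x\|^2-\langle x^*,y-x\rangle\ge\frac12\rho_F(x)$ for every $(y,s)\in C$. Taking $(y,s)=(x,t)$ gives $\rho_F(x)=0$, so $x\in F$.

iii) We may assume that $\varphi\ge0$. The functions

$$\varphi_n(x)=\inf_y\big(\varphi(y)+n\rho(x,y)\big)$$

are D.C. by the argument in i). They increase with $n$, and $\varphi_n\le\varphi$. Fix $x$, and choose $y_n$ with $\varphi(y_n)+n\rho(x,y_n)\le\varphi_n(x)+1/n$. Then $\rho(x,y_n)\to0$, so $y_n\to x$. Hence $\varphi(x)\le\liminf\varphi(y_n)\le\lim\varphi_n(x)$. $\square$

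Combining this with Section 3, we obtain the characterization.

**Theorem 4.2.** *Suppose that $Z^+$ has a bounded base, or that $Z=C(K)$ with the pointwise order and $K$ compact and scattered. For every Banach space $X$, the following assertions are equivalent.*

a) *$X$ has an equivalent LUR norm.*

b) *Every closed subset of $X$ equals $\{x:h(x)-k(x)\notin-\operatorname{int}(Z^+)\}$ for some continuous $Z^+$-convex $h,k:X\to Z$.*

c) *Every closed subset of $X$ is the projection of a set $C\setminus S\subset X\times\mathbb R^m$, for some $m$, with $C$ closed and convex and $S$ open and convex.*

d) *Every lower semicontinuous function $X\to\mathbb R$ that is bounded below is the pointwise limit of a sequence of D.C. functions.*

e) *The epigraph of every Lipschitz function on $X$ is D.C. in $X\times\mathbb R$.*

f) *Every closed subset of $X$ is $\sigma$-D.C.*

*When they hold, one can take $m=1$ in* c), *with the same $S$ for all closed sets.*

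*Proof.* Assertions b)–f) do not change under an equivalent renorming. By Propositions 4.1 and 2.2, a) implies b), c), d) and the last statement. It implies e) because the norm $(\|x\|^2+t^2)^{1/2}$ on $X\times\mathbb R$ is LUR whenever $\|\cdot\|$ is.

Assertion b) implies a), by Proposition 2.2 and Theorem 3.3 if $Z^+$ has a bounded base, and by Corollary 3.5 in the other case.

Assertion f) implies a) by Theorem 3.3. It remains to derive f) from each of c), d) and e). Let $F$ be closed and nonempty.

- Under c), apply Corollary 2.3 and Lemma 2.4.
- Under d), take D.C. functions $\varphi_n$ that converge to $0$ on $F$ and to $1$ elsewhere. Then $F=\bigcup_N\bigcap_{n\ge N}\{\varphi_n\le1/2\}$, which is $\sigma$-D.C. by Corollary 2.3.
- Under e), $F$ is the preimage of the epigraph of $d_F$ under $x\mapsto(x,0)$, and Corollary 2.3 applies. $\square$

**Corollary 4.3.** *Suppose that $X$ and $Y$ have equivalent LUR norms. Let $F\subset X$ be closed, and let $\Phi:F\to Y$ be continuous. Then there are continuous convex $h,k:X\times Y\to\mathbb R$ such that $x\mapsto(x,\Phi(x))$ identifies the problem of minimizing $\Phi$ on $F$ with*

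$$
\begin{cases}
Y^+-\text{Minimize } y\\
\text{subject to: } h(x,y)-k(x,y)\ge0.
\end{cases}
$$

*The identification preserves both local and global weak minimal solutions.*

*Proof.* The graph of $\Phi$ is closed in $X\times Y$, which has an equivalent LUR norm. So the graph is D.C. The map $x\mapsto(x,\Phi(x))$ is a homeomorphism of $F$ onto the graph, and it preserves objective values. $\square$

**Remark 4.1.** The assertions of Theorem 4.2 hold in all weakly compactly generated spaces, in particular in separable and in reflexive spaces [4]. They also hold in all order continuous Banach lattices, such as $L^1(\mu)$ [3]. By Example 3.1 and Corollary 2.3, they fail in every space that contains a copy of $\ell_\infty$, such as $L^\infty[0,1]$.

They also fail in Haydon's spaces [7] that have a Kadec norm but no equivalent LUR norm. In those spaces every closed set is weakly Borel [5], so the failure cannot be detected by weak measurability.

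**Remark 4.2.** Some restriction on $Z$ is needed in Theorem 4.2. For a nonempty closed subset $F$ of any Banach space, take $Z=\ell_\infty(F)$, $h=0$ and

$$k(x)=\left(\frac{\|x-a\|}{1+\|a\|}\right)_{a\in F}.$$

This mapping is Lipschitz and $Z^+$-convex, and the infimum of its coordinates vanishes exactly on $F$. Thus $F$ is the feasible set of $(P)$. We have not determined whether b) implies a) for every separable $Z$, in particular for $Z=C[0,1]$.

**Remark 4.3.** Under the continuum hypothesis, "closed" cannot be replaced by "weakly closed" in b). Kunen's space (see [10]) is nonseparable and hereditarily Lindelöf in its weak topology. Each of its weakly open sets is therefore a countable union of open convex sets, so each weakly closed set is D.C. by Proposition 2.2. The space has no equivalent LUR norm: on the unit sphere of such a norm the weak and norm topologies agree, which would make the space separable.
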